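\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Arg}{\operatorname{Arg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\pf}{\medskip\noindent Proof: }
\newcommand{\epf}{\hfill$\Box$\par}

\begin{document}

\title{Minimal Testing Sets for the $H^{\infty}$ Performance of Interval Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly proper real interval plant of fixed order $n\ge2$ that is robustly stable under unity feedback. Twelve Kharitonov plants are known to determine the largest $H^\infty$ norm of its sensitivity function. We show that $\min\{3n-4,12\}$ prescribed ones suffice, and that none of these can be omitted when the numerator degree $m$ is at least one. If the numerator coefficients are nonnegative and the leading denominator coefficient is positive, at most $2m+6$ are needed in every order, and we find the minimal set for each $(m,n)$. We also find the minimal set for transfer functions whose numerator and denominator are constant linear combinations of the same $R$ interval polynomials, all present in the denominator, one of degree $n$ and the others of degree at most $m$, $1\le m<n$. For the sensitivity of a plant formed from these polynomials with nonnegative weights, this set has at most $8R-4$ of the $4^R$ Kharitonov vertices.
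\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial from four of its members. Anderson, Jury and Mansour \cite{AJM} settled how many of the four are needed: one, two and three in degrees $3$, $4$ and $5$, and all four in higher degrees. When coefficients depend affinely on common parameters, the edge theorem \cite{Bart} reduces the problem to segments, and Rantzer's convex directions \cite{Ran} tell when a segment may be replaced by its endpoints.

For $H^\infty$ performance, Chapellat, Dahleh and Bhattacharyya \cite{Chap} reduced an interval plant $g/f$ to its sixteen Kharitonov plants. The underlying problem is the stability of $g+zf$ for a complex constant $z$, where information about $z$ allows some vertices to be discarded \cite{Holl,WH}. In this way Wang \cite{Wang,Wang2} showed that twelve vertices give the worst-case norm of the sensitivity function. To our knowledge this is the smallest testing set obtained so far. It is the same for all orders, it presupposes that numerator and denominator vary independently, and its minimality was not addressed in \cite{Wang,Wang2}.

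In this paper we determine the minimal testing sets, for robustly stable families of fixed order $n\ge2$ without dynamic weights or compensators. Theorem 2.1 treats systems built linearly from $R$ interval polynomials, so that a parameter may enter both numerator and denominator, at the same power of $s$. The size of its testing set is at most quadratic in $R$, and the set is minimal when the polynomials of lower degree are not restricted to constants. Theorem 2.2 treats the sensitivity of ordinary interval plants. The twelve vertices reduce to $2$, $5$, $8$ and $11$ in orders $2$, $3$, $4$ and $5$. In every order they reduce to at most $6$, $8$ and $10$ for numerators of degree $0$, $1$ and $2$ with nonnegative coefficients, the leading denominator coefficient being positive. Without a sign assumption, all twelve are needed once $n\ge6$ and $m\ge1$.

The passage from a norm bound to a complex polynomial is standard \cite{Chap,Wang}, and Lemma 2.4 below is a local form of the phase argument of \cite{Ran,Wang}. The new steps are a bound on the phase at a peak frequency (Lemma 2.3) and a matching construction of systems with prescribed peaks (Lemma 2.5).

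\section{Main Results}

For a real interval polynomial with coefficients $a_d\in[\underline a_d,\overline a_d]$, put
\begin{equation}\label{khar}
\begin{aligned}
\alpha^{(1)}&=\underline a_0+\overline a_2s^2+\underline a_4s^4+\cdots,&
\beta^{(1)}&=\underline a_1s+\overline a_3s^3+\underline a_5s^5+\cdots,\\
\alpha^{(2)}&=\overline a_0+\underline a_2s^2+\overline a_4s^4+\cdots,&
\beta^{(2)}&=\overline a_1s+\underline a_3s^3+\overline a_5s^5+\cdots.
\end{aligned}
\end{equation}
Its Kharitonov polynomials are $p^{ik}=\alpha^{(i)}+\beta^{(k)}$, $i,k=1,2$. The letter $j$ is the imaginary unit, and $\Arg$ is the principal argument.

Fix integers $n\ge2$, $0\le m<n$, $R\ge2$, real numbers $t_1<\dots<t_R$, and an index $*\in\{1,\dots,R\}$. A {\em family} is a product $\mathcal K=K_1\times\dots\times K_R$ of real interval polynomials in which every member of $K_*$ has degree $n$ and positive leading coefficient, and the other $K_r$ have degree at most $m$. To $p=(p_1,\dots,p_R)$ we attach
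\begin{equation}
h=\sum_r p_r,\qquad N=\sum_r t_rp_r,\qquad \Phi=\frac Nh .
\end{equation}
Thus $\Phi(\infty)=t_*$. If $t_*=1$, then $\Phi$ is the sensitivity function $S=f/(f+g)$ of the strictly proper plant $g/f$ with
\begin{equation}\label{plant}
g=\sum_r(1-t_r)p_r,\qquad f=\sum_r t_rp_r .
\end{equation}
A polynomial $p_r$ with $t_r\ne0,1$ collects parameters shared by $g$ and $f$. The setting of \cite{Wang} is $R=2$, $(t_1,t_2)=(0,1)$, $(p_1,p_2)=(g,f)$, after changing the signs of both $f$ and $g$ if necessary.

A family is {\em stable} if every $h$ is Hurwitz. By Kharitonov's theorem this holds exactly when the four polynomials $\sum_rp_r^{ik}$ are Hurwitz. As long as $h$ is Hurwitz of degree $n$, the value $\Phi(j\omega)$ is jointly continuous in $p$ and $\omega\in[0,\infty]$. Hence a stable family contains a {\em maximizer} of $\|\Phi\|_\infty=\sup_\omega|\Phi(j\omega)|$. A {\em peak frequency} of $p$ is a finite $\omega\ge0$ with $|\Phi(j\omega)|=\|\Phi\|_\infty$.

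The {\em label} $(i_1k_1\dots i_Rk_R)$ denotes the vertex $(p_1^{i_1k_1},\dots,p_R^{i_Rk_R})$. The $R$ open sets
\[
(t_1,t_2),\ \dots,\ (t_{R-1},t_R),\qquad \mathbb R\setminus[t_1,t_R]
\]
are called {\em gaps}. A sequence in $\{1,2\}^R$ whose only change of value is between positions $r$ and $r+1$ has the gap $(t_r,t_{r+1})$. A constant sequence has the unbounded gap. Other sequences have no gap. Consider the following conditions on a label.

\begin{itemize}
\item[(A)] The sequences $(i_r)$ and $(k_r)$ have gaps, containing points $x$ and $y$ respectively with $\max\{|x|,|y|\}>|t_*|$.
\item[(B)] The sequences $(i_r)$ and $(k_r)$ have gaps, containing points $x$ and $y$ respectively with $|y|>\max\{|x|,|t_*|\}$.
\end{itemize}

\noindent Clearly (B) implies (A). Let $\mathcal V_n$ be the set of labels that meet all three requirements in at least one column of the table
\begin{equation}\label{Vn}
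\begin{array}{c|ccccc}
i_*k_*&11&21&22&12&11\\
\text{condition}&\text{(B)}&\text{(A)}&\text{(A)}&\text{(A)}&\text{(A)}\\
\text{order}&n\ge2&n\ge3&n\ge4&n\ge5&n\ge6
\end{array}
\end{equation}

A complex number $v$ off the coordinate axes {\em selects} the indices $ik$, where $i=1$ or $2$ according as $\Re v$ is positive or negative, and $k=1$ or $2$ according as $\Im v$ is positive or negative. So the four quadrants select $11,21,22,12$, in this order. For complex numbers $H\ne0$ and $\sigma$ with $|\sigma|>|t_*|$, write
\begin{equation}
v(t)=H(1-t/\bar\sigma),\qquad t\in\mathbb R .
\end{equation}
The pair $(H,\sigma)$ is {\em regular} if no $v(t_r)$ lies on an axis. It then selects the label in which $i_rk_r$ is selected by $v(t_r)$.

\head{Lemma 2.1}

A label is selected by a regular pair if and only if it satisfies (A). It is selected by a regular pair with $\Im v(\pm|\sigma|)>0$ if and only if it satisfies (B) and $k_*=1$.

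\pf Put $Y=H/\bar\sigma$, so that $v(t)=H-tY$ and $|H|=|\sigma||Y|$. For a regular pair, $\Re v$ and $\Im v$ are affine in $t$. Hence both sequences have gaps, and each gap contains the zero of the corresponding function, or is unbounded if there is no zero. Since $|H|>|t_*||Y|$, we have $|\Re H|>|t_*||\Re Y|$ or $|\Im H|>|t_*||\Im Y|$. This gives (A). If $\Im v(\pm|\sigma|)>0$, then $\Im H>|\sigma||\Im Y|$, and therefore $|\Re H|<|\sigma||\Re Y|$. So $k_*=1$, and (B) holds with $|x|<|\sigma|<|y|$.

Conversely, given $x,y$ in the two gaps and $\delta>0$, define $H$ and $Y$ by
\[
H-tY=\pm\delta(x-t)\pm j(y-t),
\]
choosing the two signs to produce the label. Then
\[
|\sigma|^2=\frac{|H|^2}{|Y|^2}=\frac{\delta^2x^2+y^2}{\delta^2+1}.
\]
Under (A), a small or a large $\delta$ gives $|\sigma|>|t_*|$. Under (B), a small $\delta$ gives $|t_*|<|\sigma|<|y|$. In that case $\Im v$ has constant sign on $[-|\sigma|,|\sigma|]$, and the sign is positive if $k_*=1$.\epf

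\head{Lemma 2.2}

Let $h$ be Hurwitz, $\|\Phi\|_\infty\le\gamma$ and $|\sigma|=\gamma>|t_*|$. Then
\begin{equation}\label{q}
q=h-N/\sigma=\sum_r(1-t_r/\sigma)p_r
\end{equation}
has degree $n$ and no zero in $\Re s>0$. If $\Phi(j\omega_0)=\sigma$ for a real $\omega_0$, then
\[
q(s)=(s-j\omega_0)u(s),\qquad u(j\omega_0)=c\,h(j\omega_0)\quad\text{with } c>0 .
\]

\pf The degree is $n$ because $\sigma\ne t_*$. As $|\Phi(\infty)|<\gamma$, the maximum principle gives $|\Phi|<\gamma$ in $\Re s>0$. So $q/h=1-\Phi/\sigma$ has positive real part there. If this function vanishes at $j\omega_0$, its leading Taylor term $c(s-j\omega_0)^d$ has nonnegative real part throughout $\Re s>0$. This forces $d=1$ and $c>0$.\epf

\head{Lemma 2.3}

Let $h$ be Hurwitz and $\gamma=\|\Phi\|_\infty>|t_*|$. Let $\omega_0>0$ be a peak frequency, and put $H=h(j\omega_0)$, $\sigma=\Phi(j\omega_0)$. Then $v(t_*)$ has an argument $\theta$ with the following properties:

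(a) $0<\theta\le(n-1)\pi/2$;

(b) if $\theta\le\pi/2$ and $\sigma$ is not real, then $\Im v(\pm\gamma)>0$.

\pf For a polynomial $w$ without zeros in $\Re s>0$, let $\Theta_w(s)=\sum_\zeta\Arg(s-\zeta)$, summed over the zeros of $w$ with multiplicity. This function is continuous on $\Re s\ge0$ away from the zeros. For complex $\lambda$ with $|\lambda|\le1/\gamma$, the function $1-\lambda\Phi$ has positive real part in $\Re s>0$, and there
\begin{equation}\label{phase}
\Theta_{h-\lambda N}(s)=\Theta_h(s)+\Arg(1-\lambda\Phi(s))-\Arg(1-\lambda t_*).
\end{equation}
Indeed, the two sides are continuous, agree modulo $2\pi$, and tend to $0$ as $s\to+\infty$.

For $-\gamma\le t\le\gamma$ consider the real polynomial $w_t=h-tN/\gamma^2$. It satisfies $w_t(j\omega_0)=v(t)$. Whenever $v(t)\neq0$, (\ref{phase}) shows that
\begin{equation}\label{theta}
\theta(t):=\Theta_{w_t}(j\omega_0)=\Theta_h(j\omega_0)+\Arg(1-t/\bar\sigma),
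\end{equation}
which is an argument of $v(t)$. Each real zero and each conjugate pair of zeros of $w_t$ contributes a nonnegative amount to $\theta(t)$, and the amount is positive for zeros in $\Re s<0$. For $|t|<\gamma$ the polynomial $w_t$ is Hurwitz, so $\theta:=\theta(t_*)>0$.

Now take $\lambda=1/\sigma$ and $s=j\omega_0+x$ in (\ref{phase}), and let $x\downarrow0$. By Lemma 2.2, $1-\Phi(s)/\sigma=cx+O(x^2)$. Hence
\[
\Theta_u(j\omega_0)=\Theta_h(j\omega_0)-\Arg(1-t_*/\sigma)=\theta .
\]
The left side is a sum of $n-1$ terms, each at most $\pi/2$. This proves (a).

Assume the hypotheses of (b). By (\ref{theta}), $\theta(t)$ is strictly monotone on $[-\gamma,\gamma]$. Its total variation is $\pi/2$, because the numbers $1\pm\gamma/\bar\sigma$ have positive real parts and a purely imaginary quotient. Therefore $\theta(\pm\gamma)<\theta+\pi/2\le\pi$.

It remains to exclude $\theta(t)=0$ for $t=\pm\gamma$. In that event all $n$ zeros of $w_t=h-N/t$ lie on the imaginary axis. They are simple by Lemma 2.2, and $\Phi=t\ne\sigma$ at each of them. Together with $\omega_0$ they give $n+1$ distinct real zeros of $\gamma^2|h(j\omega)|^2-|N(j\omega)|^2$. This is impossible for a nonnegative polynomial of degree $2n$.\epf

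\head{Lemma 2.4}

Let $\mathcal K$ be stable and $\gamma=\max_{\mathcal K}\|\Phi\|_\infty>|t_*|$. For a maximizer $p$ with peak frequency $\omega_0$, put $H=h(j\omega_0)$ and $\sigma=\Phi(j\omega_0)$.

(a) If $\omega_0>0$ and $(H,\sigma)$ is regular, then $p$ is the vertex selected by $(H,\sigma)$.

(b) One can choose $p$ and $\omega_0$ so that the following holds for every $r$ with $t_r\ne\sigma$. If $\omega_0>0$, then $p_r$ is the Kharitonov polynomial selected by $e^{-j\eps}v(t_r)$ for all small $\eps>0$. If $\omega_0=0$, then the constant coefficient of $p_r$ is at its lower bound when $v(t_r)>0$, and at its upper bound when $v(t_r)<0$.

\pf Let $q,u$ be as in Lemma 2.2. Fix $r$ with $t_r\ne\sigma$ and a power $s^d$ occurring in $K_r$, with $d=0$ if $\omega_0=0$. Call a real $\lambda$ admissible if $p_r+\lambda s^d\in K_r$. Put
\[
\varphi(s)=\frac{(1-t_r/\sigma)s^d}{u(s)},\qquad \varphi_0=\varphi(j\omega_0)\ne0 .
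\]
Since $u(j\omega_0)=cH$, the number $\varphi_0$ is a positive multiple of $j^d\,\overline{v(t_r)}$. When $\lambda s^d$ is added to $p_r$, the simple zero $j\omega_0$ of $q$ moves to the nearby solution of $s-j\omega_0=-\lambda\varphi(s)$, namely
\begin{equation}\label{root}
s(\lambda)=j\omega_0-\lambda\varphi_0+\lambda^2\varphi_0\varphi'(j\omega_0)+O(\lambda^3).
\end{equation}
By Lemma 2.2, $\Re s(\lambda)\le0$ for small admissible $\lambda$. So the coefficient of $s^d$ is at its lower bound if $\Re\varphi_0>0$, and at its upper bound if $\Re\varphi_0<0$. For $d\equiv0,1,2,3\pmod4$, the number $\Re(j^d\bar v)$ equals $\Re v$, $\Im v$, $-\Re v$, $-\Im v$. Comparison with (\ref{khar}) proves (a).

For (b), keep $\sigma$ fixed. Among all $(p,\omega_0)\in\mathcal K\times[0,\infty)$ with $\Phi(j\omega_0)=\sigma$, choose one with least $\omega_0$, which is possible by compactness. If $\omega_0=0$, then $\varphi_0$ is real and the preceding argument applies.

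Let $\omega_0>0$. The number $e^{j\eps}\varphi_0$ is a positive multiple of $j^d\,\overline{e^{-j\eps}v(t_r)}$, and its real part is nonzero for small $\eps>0$. So it suffices to show that small admissible $\lambda$ satisfy
\begin{equation}\label{lex}
\lambda\Re(e^{j\eps}\varphi_0)\ge0 .
\end{equation}
This is already known if $\Re\varphi_0\ne0$. Suppose $\Re\varphi_0=0$. Then $\varphi_0^2=-|\varphi_0|^2$ and $\varphi'/\varphi=d/s-u'/u$, so (\ref{root}) gives
\[
\Re s(\lambda)=\lambda^2|\varphi_0|^2\sum_{u(\zeta)=0}\frac{-\Re\zeta}{|j\omega_0-\zeta|^2}+O(\lambda^3).
\]
If $u$ has a zero in $\Re s<0$, the sum is positive. Then no small $\lambda\ne0$ is admissible, and (\ref{lex}) holds.

Otherwise all zeros of $u$ are imaginary, and $\varphi(j\omega)$ is a constant multiple of a real function of $\omega$. Being nonzero and purely imaginary at $\omega_0$, it is purely imaginary for all nearby $\omega$. The equation $\omega-\omega_0=j\lambda\varphi(j\omega)$ is then real, and by the implicit function theorem $s(\lambda)$ stays on the imaginary axis. Thus the perturbed $\Phi$ takes the value $\sigma$ at the frequency $\omega_0-\lambda\Im\varphi_0+O(\lambda^2)$. Minimality of $\omega_0$ forces $\lambda\Im\varphi_0\le0$, which is (\ref{lex}).\epf

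\head{Lemma 2.5}

Let $(H,\sigma)$ be a regular pair, let $G=H(t_*-\sigma)$, and let $g_1$ be a real polynomial of degree at most $m$ with $g_1(j)=G$. Assume one of the following:

(I) $v(t_*)$ has an argument $\theta\in(\pi/2,(n-1)\pi/2)$;

(II) $v(t_*)$ is in the first quadrant, $\Im v(\pm|\sigma|)>0$, and $g_1=\Re G+s\Im G$.

\noindent Then there is a tuple $p^0$, for which $t_*h-N$ is a positive multiple of $g_1$, with this property: every family contained in a sufficiently small neighborhood of $p^0$ is stable, and its only maximizer is the vertex selected by $(H,\sigma)$.

\pf Put $\gamma=|\sigma|$. We construct Hurwitz polynomials $h$ of degree $n$ and numerators $N$, depending on $\eps>0$, such that as $\eps\to0$ we have $\|\Phi\|_\infty\to\gamma$ and, uniformly over the peak frequencies $\omega$,
\begin{equation}\label{lim}
\omega\to1,\qquad \Phi(j\omega)\to\sigma,\qquad \frac{h(j\omega)}{|h(j\omega)|}\to\frac H{|H|}.
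\end{equation}

{\em Case} (I). Here $n\ge3$. Choose $a>0$ with $(n-2)\Arg(a+j)=\theta-\pi/2$, and let $h_1=(s+a)^{n-2}$. Put $z=1-t_*/\sigma$, so that $\Re z>0$, and put $\tau_0=\Im z/\Re z$. Then $jh_1(j)$ is a positive multiple of $v(t_*)=H\bar z$. Hence $2jh_1(j)(1+j\tau_0)=\kappa H$ for some $\kappa>0$. Define
\[
h=(s^2+2\eps s+1)h_1,\qquad N=t_*h-\eps\kappa g_1 .
\]
Write $\omega=1+\eps\tau$. Uniformly for bounded $\tau$, we have $h(j\omega)/\eps\to2jh_1(j)(1+j\tau)$ and
\[
\Phi(j\omega)\to\Psi(\tau):=t_*-(t_*-\sigma)\frac{1+j\tau_0}{1+j\tau}.
\]
The definition of $\tau_0$ says that $\gamma^2\tau_0=t_*(\Im\sigma+\tau_0\Re\sigma)$. Expanding $|\Psi|^2$ with this relation gives
\[
|\Psi(\tau)|^2=\gamma^2-(\gamma^2-t_*^2)\frac{(\tau-\tau_0)^2}{1+\tau^2}.
\]
So $|\Psi|$ has its only maximum at $\tau_0$, where $\Psi=\sigma$. Since $\deg g_1\le\deg h_1+1$, there is a constant $C$, independent of $\eps$, such that
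\[
|\Phi(j\omega)-t_*|\le\frac{C\eps(1+\omega)}{|1-\omega^2|}=\frac C{|\tau|}\qquad(\omega\ge0,\ \omega\neq1).
\]
As $|t_*|<\gamma$, the peaks occur at bounded $\tau$, and hence at $\tau\to\tau_0$. This gives (\ref{lim}).

{\em Case} (II). Put $F=\sigma H$, so that $v(t)=H-tF/\gamma^2$. The hypothesis gives $\gamma\Im H>|\Im F|$, and therefore
\[
a=\frac{\gamma^2(\Im H)^2-(\Im F)^2}{2\gamma^2\Re v(t_*)}>0 .
\]
Let
\[
h_2=a(s^2+1)+s\Im H+\Re H,\qquad N_2=t_*a(s^2+1)+s\Im F+\Re F .
\]
Then $h_2(j)=H$, $N_2(j)=F$ and $t_*h_2-N_2=g_1$. By the choice of $a$,
\begin{equation}\label{sq}
\gamma^2|h_2(j\omega)|^2-|N_2(j\omega)|^2=(\gamma^2-t_*^2)a^2(1-\omega^2)^2 .
\end{equation}
In particular $|N_2(0)|<\gamma|h_2(0)|$, so $h_2(0)$ has the sign of
\[
h_2(0)-t_*N_2(0)/\gamma^2=a(1-t_*^2/\gamma^2)+\Re v(t_*)>0 .
\]
Thus the quadratic $h_2$ has positive coefficients and is Hurwitz. By (\ref{sq}), the only peak frequency of $N_2/h_2$ is $1$. Define $h=(1+\eps s)^{n-2}h_2$ and $N=t_*h-g_1$. On the imaginary axis $|g_1/h|\le|g_1/h_2|$, and the latter vanishes at infinity. So $\Phi\to N_2/h_2$ uniformly there, and (\ref{lim}) follows.

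In both cases fix $\eps$ so small that $\|\Phi\|_\infty>|t_*|$, every peak frequency $\omega$ is positive, and $(h(j\omega),\Phi(j\omega))$ is regular and selects the same label as $(H,\sigma)$. Choose one index $r\ne*$, and set
\[
p^0_r=\frac{t_*h-N}{t_*-t_r},\qquad p^0_*=h-p_r^0,
\]
with the other components zero. This tuple produces $h$ and $N$. As $p\to p^0$, peak frequencies of $p$ accumulate only at peak frequencies of $p^0$, by joint continuity on $[0,\infty]$. So stability and the properties just listed hold throughout a neighborhood of $p^0$. Lemma 2.4(a) then applies to every maximizer of every family in that neighborhood.\epf

\medskip
We can now identify $\mathcal V_n$ as the minimal testing set. Let $\rho$ be the number of gaps contained in $[-|t_*|,|t_*|]$, and let $M$ be the number of ordered pairs of gaps that contain points $x,y$ as in (B).

\head{Theorem 2.1}

Let $n\ge2$ and $0\le m<n$.

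(a) For every stable family $\mathcal K$, the maximum of $\|\Phi\|_\infty$ over $\mathcal K$ is attained at a vertex with label in $\mathcal V_n$. Moreover,
\begin{equation}\label{count}
|\mathcal V_n|=\begin{cases}M+(n-2)(R^2-\rho^2),&2\le n\le5,\\ 4(R^2-\rho^2),&n\ge6.\end{cases}
\end{equation}

(b) If $m\ge1$, each label in $\mathcal V_n$ gives the only maximizer of some stable family whose intervals all have positive length. Hence every set of labels that yields the maximum for all stable families contains $\mathcal V_n$.

\pf A sequence with a gap is determined by that gap and its entry at $*$. So for each value of $i_*k_*$ there are $R^2-\rho^2$ labels satisfying (A) and $M$ satisfying (B). This gives (\ref{count}).

Let $\gamma$ be the maximum. If $\gamma=|t_*|$, every member is a maximizer, including the vertex $(11\dots11)\in\mathcal V_n$. Otherwise take $p,\omega_0,H,\sigma$ from Lemma 2.4(b), and let $\eps>0$ be small. When $\omega_0>0$, let $\theta$ be as in Lemma 2.3. Then $e^{-j\eps}v(t_*)$ has the argument $\theta-\eps\in(0,(n-1)\pi/2)$. If $\theta>\pi/2$, this number can select $21$, $22$, $12$ or $11$ only when $n\ge3$, $4$, $5$ or $6$, respectively. A label with these indices $i_*k_*$ then belongs to $\mathcal V_n$ as soon as it satisfies (A). If $\theta\le\pi/2$, the selected indices are $11$, and we shall verify (B).

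Suppose $\sigma$ is not real. Then $\omega_0>0$, the pair $(e^{-j\eps}H,\sigma)$ is regular, and $p$ is the vertex it selects. Its label satisfies (A) by Lemma 2.1. If $\theta\le\pi/2$, Lemma 2.3(b) gives $\Im(e^{-j\eps}v(\pm\gamma))>0$, so the label satisfies (B) by Lemma 2.1. In either case it belongs to $\mathcal V_n$.

Suppose $\sigma$ is real. Put $\sigma'=(1+\eps)\sigma$. Put $H'=e^{-j\eps}H$ if $\omega_0>0$, and $H'=e^{j\eps}H$ if $\omega_0=0$, in which case $H>0$. The pair $(H',\sigma')$ is regular; let $p'$ be the vertex it selects. For $t_r\ne\sigma$, the numbers $1-t_r/\sigma'$ and $1-t_r/\sigma$ have the same sign. By Lemma 2.4(b), $p'$ can therefore differ from $p$ only in a component with $t_r=\sigma$ or, when $\omega_0=0$, in nonconstant coefficients. Neither change affects $q(j\omega_0)=0$, by (\ref{q}). So $p'$ also satisfies $\Phi(j\omega_0)=\sigma$ and is a maximizer. Both sequences of its label have the gap containing $\sigma'$, so (A) and (B) hold. Its indices $i_*k_*$ are $11$ if $\omega_0=0$, and are selected by $e^{-j\eps}v(t_*)$ otherwise. Hence its label belongs to $\mathcal V_n$, which proves (a).

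For (b), take a label in $\mathcal V_n$. Lemma 2.1 supplies a regular pair that selects it, with $\Im v(\pm|\sigma|)>0$ if the label comes from the first column of (\ref{Vn}). Let $g_1=\Re G+s\Im G$. Then Lemma 2.5 applies, through (II) for the first column and through (I) for the others. Choose a family near $p^0$ with intervals of positive length. Since $m\ge1$, distinct labels give distinct vertices of this family.\epf

\head{Corollary 2.1}

Let $1\le m<n$, and consider stable families.

(a) For the sensitivity function of the plant (\ref{plant}), with $t_*=1$ and all $t_r\in[-1,1]$, the minimal testing set has $R+(n-2)(2R-1)$ vertices if $n\le5$, and $8R-4$ vertices if $n\ge6$.

(b) For an ordinary interval plant and a real $\mu$, the minimal testing set for $\|S-\mu\|_\infty$ has $\min\{3n-4,12\}$ vertices if $\mu\le1/2$, and $\min\{4n-4,16\}$ if $\mu>1/2$. The value $\mu=1$ gives the complementary sensitivity.

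\pf In (a) every bounded gap lies in $[-1,1]$, so $\rho=R-1$. Condition (B) holds exactly when the gap of $(k_r)$ is unbounded, so $M=R$. In (b) we have $(p_1,p_2)=(g,f)$, $t_1=-\mu$ and $t_2=t_*=1-\mu$. If $\mu\le1/2$, then $\rho=1$ and $M=2$ in the same way. If $\mu>1/2$, then $|t_1|>|t_*|$. Both gaps contain points $x$ near $t_*$ and $y$ near $t_1$, so $\rho=0$ and $M=4$.\epf

\medskip
For the sensitivity of an ordinary interval plant, information about the numerator removes further vertices. The label $(i_1k_1i_2k_2)$ now denotes the plant $g^{i_1k_1}/f^{i_2k_2}$, as in \cite{Wang}. The twelve labels of that paper are arranged below. By (\ref{Vn}), $\mathcal V_n$ consists of the rows whose inequality holds. The role of the column headings will appear in the proof.
\begin{equation}\label{twelve}
\begin{array}{c|ccccc}
&\text{none}&\Re G>0&\Im G>0&\Re G<0&\Im G<0\\ \hline
n\ge2&1111&2111&&&\\
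n\ge3&2121&&2221&1121&\\
n\ge4&2222&&&1222&2122\\
n\ge5&1212&2212&&&1112\\
n\ge6&&&1211&&
\end{array}
\end{equation}

\head{Theorem 2.2}

Let $n\ge2$ and $0\le m<n$. Consider the interval plants $g/f$ with $\deg g\le m$, with $f$ of degree $n$ and positive leading coefficient, and with the four polynomials $g^{ik}+f^{ik}$ Hurwitz. From the rows of (\ref{twelve}) that apply to $n$, retain

(i) all five columns, if $m\ge1$ and $g$ has no sign restriction;

(ii) the first, second and fourth columns, if $m=0$ and $g$ has no sign restriction;

(iii) the first $\min\{m+2,5\}$ columns, if all coefficients of $g$ are nonnegative.

\noindent Then the maximum of $\|f/(f+g)\|_\infty$ is attained at a retained vertex. Each retained vertex is the only maximizer of some family of the class in question whose intervals all have positive length. The minimal numbers of vertices are therefore
\[
\begin{array}{l|ccccc}
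&n=2&n=3&n=4&n=5&n\ge6\\ \hline
\text{any signs},\ m\ge1&2&5&8&11&12\\
\text{any sign},\ m=0&2&4&6&8&8\\
\text{nonnegative},\ m=0&2&3&4&6&6\\
\text{nonnegative},\ m=1&2&4&5&7&8\\
\text{nonnegative},\ m=2&-&5&7&9&10\\
\text{nonnegative},\ m\ge3&-&-&8&11&12
\end{array}
\]

\pf Sufficiency: Take the maximizing vertex found in the proof of Theorem 2.1. If $\gamma=1$, or if $\sigma$ is real, both sequences of its label are constant, so it lies in the first column. Otherwise $i_1k_1$ is selected by $e^{-j\eps}H$ and $i_2k_2$ by $e^{-j\eps}W$, where $W=v(1)=H-f(j\omega_0)/\gamma^2$. The value $G=g(j\omega_0)$ satisfies
\begin{equation}\label{G}
G=\gamma^2W-(\gamma^2-1)H .
\end{equation}
If $i_1\ne i_2$, letting $\eps\to0$ gives
\[
(i_1-i_2)\Re H\le0\le(i_1-i_2)\Re W .
\]
The two real parts do not both vanish, because $W/H=1-1/\bar\sigma$ is not real. So $(i_1-i_2)\Re G>0$ by (\ref{G}). Likewise $k_1\ne k_2$ implies $(k_1-k_2)\Im G>0$. These are the column headings of (\ref{twelve}).

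If $m=0$, then $\Im G=0$. If the coefficients of $g$ are nonnegative, then $\Im G>0$ requires $m\ge1$, $\Re G<0$ requires $m\ge2$, and $\Im G<0$ requires $m\ge3$, since $\omega_0>0$. Hence the label is retained.

Necessity: Fix a retained label. For $1111$ and $2111$ let $g_1=3$. For the others let $g_1=\pm c(s+b)^m$ with $b,c>0$, using the plus sign in class (iii). Choose it so that $G=g_1(j)$ has modulus $3$ and satisfies the column heading. This is possible because, for $m\ge1$, the argument of $(j+b)^m$ ranges over $(0,m\pi/2)$.

For $|H|=1$ put $\sigma=1-G/H$. Then $\gamma=|\sigma|\ge2$, and $W=v(1)$ satisfies (\ref{G}) and $|W-H|=1/\gamma\le1/2$. For a label in the first column, take $H$ on the bisector of the quadrant selecting $i_1k_1$. Then $W$ lies in the same open quadrant.

For any other label, the quadrants selecting $i_1k_1$ and $i_2k_2$ share a half-axis. Place $H$ on it first. By (\ref{G}), the component of $W$ perpendicular to this half-axis equals that of $G/\gamma^2$. The column heading and $|W-H|\le1/2$ then put $W$ in the open quadrant selecting $i_2k_2$. Now move $H$ slightly along the unit circle into the quadrant selecting $i_1k_1$, keeping $G$ fixed.

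In both cases $(H,\sigma)$ is regular and selects the label. For $1111$ and $2111$, $G$ is real, so $\Im v(\pm\gamma)=(1\mp1/\gamma)\Im H>0$ and hypothesis (II) of Lemma 2.5 holds. For the other labels the row inequality gives hypothesis (I).

The numerator of the resulting plant $p^0$ is a positive multiple of $g_1$. In class (iii) its coefficients are nonnegative. Hence every neighborhood of $p^0$ contains a family of the required class with intervals of positive length, and Lemma 2.5 makes the chosen vertex its only maximizer. Finally, distinct retained labels give distinct vertices. For $m=0$ this holds because they all have $k_1=k_2$.\epf

\section{Conclusions}

For robustly stable, strictly proper interval plants of fixed order $n\ge2$ under unity feedback, we have found exactly which Kharitonov plants are needed to compute the worst-case sensitivity norm. The twelve-vertex test can be shortened when $n\le5$, when $m=0$, and when the numerator has nonnegative coefficients and degree at most two. In the remaining cases of Theorem 2.2 it is minimal. Theorem 2.1 extends the test, and for $m\ge1$ its minimality, to systems whose numerator and denominator share interval polynomials with constant weights.

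\begin{thebibliography}{9}

\bibitem{Khar} V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, {\em Differentsial'nye Uravneniya} 14 (1978), 2086--2088.

\bibitem{AJM} B. D. O. Anderson, E. I. Jury and M. Mansour, On robust Hurwitz polynomials, {\em IEEE Trans. Automat. Control} 32 (1987), 909--913.

\bibitem{Bart} A. C. Bartlett, C. V. Hollot and L. Huang, Root locations of an entire polytope of polynomials: it suffices to check the edges, {\em Math. Control Signals Systems} 1 (1988), 61--71.

\bibitem{Ran} A. Rantzer, Stability conditions for polytopes of polynomials, {\em IEEE Trans. Automat. Control} 37 (1992), 79--89.

\bibitem{Chap} H. Chapellat, M. Dahleh and S. P. Bhattacharyya, Robust stability under structured and unstructured perturbations, {\em IEEE Trans. Automat. Control} 35 (1990), 1100--1108.

\bibitem{Holl} C. V. Hollot and R. Tempo, On the Nyquist envelope of an interval plant family, {\em IEEE Trans. Automat. Control} 39 (1994), 391--396.

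\bibitem{WH} L. Wang and L. Huang, Vertex results for uncertain systems, {\em Int. J. Systems Science} 25 (1994), 541--549.

\bibitem{Wang} L. Wang, $H^\infty$ performance of interval systems, arXiv:math/0211013, 2002.

\bibitem{Wang2} L. Wang, Robust performance of a class of control systems, arXiv:math/0202241, 2002.

\end{thebibliography}

\end{document}
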